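\documentclass[reprint,twocolumn,aps,physrev]{revtex4-2}
\usepackage{amsmath,amssymb,booktabs,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\Rlim}{\mathcal{R}}
\newcommand{\tran}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}\frenchspacing
\title{Feature interactions set sharp limits on data coarse graining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In optimally tuned, isotropic linear regression, deleting the least relevant features can lower the prediction risk, and deleting the most relevant ones cannot.
We determine how far these statements extend to kernel regression. Our model has independent $\pm1$ features, a target made of $k$-spin interactions with arbitrary couplings, exact relevance scores, and an optimally tuned inner-product kernel.
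We prove that the \emph{high-pass} scheme, which keeps the most relevant features, comes within a factor $k$ of the best feature subset at every system size.
Knowing the relevance of all groups of up to $r$ features lowers this factor to the constant $C_{k,r}$ of approximate inclusion--exclusion, which lies within one of $k/r^2$.
Both factors are exactly optimal: in the overparametrized high-dimensional limit with weak noise, no scheme with the same information does better on every target.
When the sample size grows as the $k$th power of the dimension, the \emph{low-pass} scheme, which deletes the most relevant features, never helps for $k\le2$. For $k\ge3$, it helps on some target precisely when the full model leaves more than $1/(k-1)$ of the signal unexplained.
In that regime there are targets on which low-pass coarse graining helps while every level of high-pass coarse graining hurts.
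\end{abstract}
\maketitle

A model can predict better when it is shown less. Removing a feature sacrifices some signal, but it also removes parameters that would have to be estimated from finite data. Nguyen, Schwab and Ngampruetikorn~\cite{nguyen} recently analyzed this tradeoff in high-dimensional ridge regression with isotropic features. Borrowing from the renormalization group, they ranked features by relevance and integrated them out in order. Under optimal regularization, a high-pass scheme that discards the least relevant features can lower the risk, while a low-pass scheme that discards the most relevant features only raises it. They asked whether these principles carry over to nonlinear models such as kernel methods.

Ranking is natural for a linear target because each feature owns its share of the signal. Interacting features hold their signal jointly. Once one member of an interaction is gone, the others can be removed at no further cost, and individual scores cannot see this. Two questions follow. How much better than the high-pass scheme can coarse graining be, and what must we know about the target to realize the improvement? And can a scheme that deletes the most relevant features come out ahead?

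Here we answer both questions for targets built from $k$-spin interactions of independent binary features, learned with the best inner-product kernel. Among schemes that know the relevance of groups of at most $r$ features, the best possible guarantee is a risk of $C_{k,r}$ times that of the best feature subset, where $|C_{k,r}-k/r^2|\le1$ and $C_{k,1}=k$. The guarantee holds at every finite size (Theorem~\ref{thm:upper}). A matching construction works in the overparametrized limit with weak noise (Theorem~\ref{thm:lower}). We then find the exact condition under which low-pass coarse graining can help in the high-dimensional limit, and the largest factor by which it can do so (Theorem~\ref{thm:low}).

We draw the feature vector $x$ uniformly from $\{\pm1\}^P$. The response is $y=f(x)+\epsilon$, with independent Gaussian noise of variance $\sigma^2>0$ and
\begin{equation}\label{eq:f}
    f(x)=\sum_{1\le|e|\le k}\beta_e\,x^e,\qquad \sum_e\beta_e^2=1 .
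\end{equation}
Here $e$ runs over sets of features and $x^e=\prod_{j\in e}x_j$. We call $\beta_e^2$ the \emph{weight} of $e$. The target is \emph{pure} if all of its terms have $|e|=k$. The couplings are deterministic and otherwise arbitrary, and the signal-to-noise ratio is $1/\sigma^2$.

A \emph{mask} is a set $T$ of features that we delete from all training and test inputs. It leaves a vector $\tilde x$ of $n=P-|T|$ features, a fraction $q=n/P$ of the total. The lost signal, or misspecification bias, is
\begin{equation}\label{eq:M}
    \M(T)=\E\big[\{f(x)-\E(f(x)\,|\,\tilde x)\}^2\big]=\sum_{e\cap T\ne\emptyset}\beta_e^2 ,
\end{equation}
and $\eta=1-\M(T)$ is the remaining signal. We call $\M(T)$ the \emph{relevance} of the group $T$. For a single feature it is the influence, or total Sobol' index~\cite{odonnell,sobol}, and for $k=1$ it is the squared coefficient used in Ref~\cite{nguyen}. High-pass and low-pass masks consist of the $P-n$ features of lowest and highest individual relevance, respectively.

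The learner receives $N$ independent pairs $(\tilde x_i,y_i)$. At a test input $\tilde x_0$ it predicts
\begin{equation}\label{eq:learner}
    \hat y=\sum_{i=1}^N a_i(\tilde x_0,\tilde x_1,\dots,\tilde x_N)\,y_i .
\end{equation}
We require the $a_i$ to be unchanged when the same permutation and sign flips of the coordinates are applied to all $N+1$ inputs. These \emph{symmetric linear learners} include ridge regression with any inner-product kernel. We define $R(T)$ as the smallest prediction risk $\E[\{\hat y-f(x_0)\}^2]$ over this class, and we set $R_{\min}=\min_TR(T)$. The learner is thus tuned optimally for each mask and target, so double descent plays no role. Table~\ref{tab} collects the notation.

\begin{table}[t]
\caption{\label{tab}Notation.}
\begin{tabular}{@{}c@{\quad}p{6.5cm}@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\ \midrule
$P$, $N$ & Numbers of features and samples.\\
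$k$ & Interaction order of the target.\\
$\gamma$ & Limit of $\binom Pk/N$.\\ \addlinespace
$T$, $n$, $q$ & Deleted set; number and fraction of features kept.\\
$\M$, $\eta$ & Signal lost and signal kept.\\
$r$ & Size of the largest group whose relevance is known.\\ \addlinespace
$R(T)$ & Optimally tuned risk under the mask $T$.\\
$R_{\min}$ & Risk of the best mask.\\
$R_0$ & Limiting risk of a pure target with no deletion.\\
\bottomrule
\end{tabular}
\end{table}

Symmetry fixes the form of the risk. For a given learner, the risk is $Q(f)+\sigma^2\mathcal V$, where $\mathcal V=\E\sum_ia_i^2$ and
\[
    Q(f)=\E\Big[\Big\{\sum\nolimits_ia_if(x_i)-f(x_0)\Big\}^2\Big].
\]
Flipping coordinate $j$ in all inputs preserves their law and the $a_i$, and it reverses the sign of $x^e$ exactly when $j\in e$. All cross terms therefore vanish, and $Q(f)=\sum_e\beta_e^2Q(x^e)$. If $e$ meets $T$, the values $x_0^e,\dots,x_N^e$ are independent random signs that are also independent of the $a_i$, so $Q(x^e)=1+\mathcal V$. Otherwise, permutation symmetry makes $Q(x^e)$ a function $\mathcal B_{|e|}$ of the degree alone. Writing $m_j$ for the total weight of the surviving terms of degree $j$, we obtain
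\begin{equation}\label{eq:exact}
    R(T)=\M+\inf\Big\{(\sigma^2+\M)\mathcal V+\sum_{j=1}^km_j\mathcal B_j\Big\},
\end{equation}
where $\M=\M(T)$ and the infimum is over learners.

The expression in braces is the average risk of the same learner in an auxiliary Gaussian problem,
\begin{equation}\label{eq:aux}
    y_i=\sum_{e\cap T=\emptyset}b_e\tilde x_i^e+\epsilon_i' .
\end{equation}
Here the $b_e\sim\mathcal N\big(0,m_{|e|}/\binom n{|e|}\big)$ are independent, and the noise has variance $s=\sigma^2+\M$. The best predictor in this problem is the posterior mean. It is kernel ridge regression with ridge $s$ and kernel $\sum_e\E[b_e^2]\,\tilde x^e\tilde x'^e$, which is a function of $\tilde x\cdot\tilde x'$. Hence an inner-product kernel attains the infimum. Since the monomials are orthonormal, $R(T)-\M$ is the minimum mean squared error in estimating the vector $b$.

For a pure target, $m_k=1-\M$ and the other $m_j$ vanish. Equation~\eqref{eq:exact} then reads $R(T)=\rho_n(\M(T))$, where the function $\rho_n$ on $[0,1]$ does not depend on the target. (For $n<k$ we set $\rho_n\equiv1$.) It is an infimum of nonnegative affine functions, so it is concave and nonnegative. The zero predictor gives $\rho_n\le1$, and $\rho_n(1)=1$. It follows that $\rho_n(L)$ is nondecreasing and $\rho_n(L)/L$ is nonincreasing. In particular,
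\begin{equation}\label{eq:sub}
    \rho_n(\min\{1,CL\})\le C\rho_n(L)\qquad(C\ge1).
\end{equation}

We also need the \emph{high-dimensional limit}, in which $P,N\to\infty$ with $k$ and $\sigma^2$ fixed and $\binom Pk/N\to\gamma\in(0,\infty)$. Let $h(u,v)=uv/(u+v)$, with $h(0,0)=0$. For $\alpha,m,L\ge0$, define $\Rlim(\alpha,m,L)$ as the nonnegative fixed point of
\begin{equation}\label{eq:F}
    F(z)=L+h\big(m,\alpha(\sigma^2+z)\big).
\end{equation}
This map is bounded and concave, and either it is constant or $F(0)>0$. The fixed point is therefore unique, and
\begin{equation}\label{eq:sign}
    z-F(z)\ \text{ has the sign of }\ z-\Rlim\qquad(z\ge0).
\end{equation}
Consequently $\Rlim$ is continuous and nondecreasing in each argument. We claim that, uniformly over targets and masks,
\begin{equation}\label{eq:limit}
    R(T)=\Rlim\big(\gamma q^k,m_k,\M(T)\big)+o(1).
\end{equation}

By compactness, it suffices to check Eq~\eqref{eq:limit} along sequences on which $q$, $m_k$ and $\M$ converge. In the auxiliary problem, $\E y_i^2=1+\sigma^2$. The estimate $N^{-1}\sum_iy_i\tilde x_i^e$ of $b_e$ thus has mean squared error at most $(1+\sigma^2)/N$. There are $D'=O(P^{k-1})=o(N)$ coefficients of degree below $k$, so their total error vanishes. The error in the $D=\binom nk$ remaining coefficients also vanishes if $q\to0$ or $m_k\to0$, as Eq~\eqref{eq:limit} requires.

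Suppose then that $q$ and $m_k$ have positive limits, and let $\Phi$ be the $N\times D$ matrix of degree-$k$ monomials. The error in degree $k$ lies between two values of
\begin{equation}\label{eq:trace}
    \E\tr\big(DI/m_k+\Phi\tran A\Phi/s\big)^{-1}.
\end{equation}
Revealing the lower-degree coefficients gives the lower bound, with $A=I$. Projecting the responses off the lower-degree monomials gives the upper bound, with $A$ a projection of corank at most $D'$. The two inverses differ by a matrix of rank at most $D'$ and norm at most $1/D$, so the bounds agree up to $o(1)$.

We now use Theorem 1.5 of Ref~\cite{bryson}. It concerns independent rows formed from all products of $k$ distinct coordinates of a vector with $n$ independent, standardized entries of bounded fourth moment. If $k=o(n^{1/3})$ and $D/N\to\alpha\in(0,\infty)$, the spectrum of $\Phi\tran\Phi/N$ converges weakly, almost surely, to the Marchenko--Pastur law with ratio $\alpha$. In our case $\alpha=\gamma q^k$. By bounded convergence, Eq~\eqref{eq:trace} with $A=I$ tends to $u=s\alpha S$, where $S$ is the Marchenko--Pastur average of $1/(t+\lambda)$ at $\lambda=s\alpha/m_k$. The standard identity $1/S=\lambda+1/(1+\alpha S)$ becomes $u=h(m_k,\alpha(s+u))$. This proves Eq~\eqref{eq:limit}.

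For pure targets we write $R^*(\alpha,\eta)=\Rlim(\alpha,\eta,1-\eta)$. Equation~\eqref{eq:F} then takes the form
\begin{equation}\label{eq:Fpure}
    F(z)=1-\frac{\eta^2}{\eta+\alpha(\sigma^2+z)},
\end{equation}
so $R^*$ is nonincreasing in $\eta$. Its solution is the optimally tuned risk landscape of Ref~\cite{nguyen}, with $q\gamma$ replaced by $\alpha=\gamma q^k$. Interactions leave the landscape intact. They change the paths that a scheme can take across it.

We first ask how close a scheme can come to the best mask. A \emph{scheme of order $r$}, with $1\le r\le k$, is a deterministic rule that sees $k$, $P$, $N$, $\sigma^2$ and the relevances $\M(U)$ of all groups with $|U|\le r$. It returns a mask or a list of candidate masks. As in Ref~\cite{nguyen}, this choice is made before training. The high-pass scheme has order one.

It is convenient to work with $d(U)=\sum_{e\supseteq U}\beta_e^2$, the weight shared by all members of $U$~\cite{liu}. Inclusion--exclusion gives
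\[
    \M(U)=\sum_{\emptyset\ne V\subseteq U}(-1)^{|V|+1}d(V),
\]
and the same formula holds with $\M$ and $d$ exchanged. A scheme of order $r$ therefore knows exactly the numbers $d(U)$ with $1\le|U|\le r$.

Following Linial and Nisan~\cite{linial}, let $C_{k,r}$ be the least $C$ for which some polynomial $p$ of degree at most $r$ satisfies
\begin{equation}\label{eq:LP}
    p(0)=0,\qquad 1\le p(j)\le C\quad(j=1,\dots,k).
\end{equation}
This is a finite linear program, and its value obeys
\begin{equation}\label{eq:Cvalues}
    C_{k,1}=k,\qquad C_{k,k}=1,\qquad |C_{k,r}-k/r^2|\le1 .
\end{equation}
The first two identities are immediate. For completeness we recall the classical arguments for the third~\cite{linial,nisan}, taking $k\ge2$.

For the upper bound, let $\mathsf T_r$ be the Chebyshev polynomial and rescale $1-\mathsf T_r\big(\frac{k+1-2j}{k-1}\big)/\mathsf T_r\big(\frac{k+1}{k-1}\big)$. This gives $C_{k,r}\le\coth^2(r\phi)$, where $\tanh\phi=k^{-1/2}$. Since $\coth^2t\le1+t^{-2}$ and $\phi\ge k^{-1/2}$, we get $C_{k,r}\le1+k/r^2$. For the lower bound, let $G$ be the maximum of $|p'|$ on $[0,k]$. Then $G\ge1$, and the values of $p$ on this interval lie in $[-G/2,C+G/2]$. The Markov brothers' inequality gives $G\le r^2(C+G)/k$, and hence $C\ge k/r^2-1$.

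Set $C=C_{k,r}$ and expand an optimal polynomial as $p(j)=\sum_{\ell=1}^rp_\ell\binom j\ell$. A scheme of order $r$ can compute
\begin{equation}\label{eq:surrogate}
    \Mhat(T)=\sum_{\substack{U\subseteq T\\1\le|U|\le r}}p_{|U|}\,d(U)=\sum_e\beta_e^2\,p(|e\cap T|).
\end{equation}
By Eq~\eqref{eq:LP}, $\M\le\Mhat\le C\M$ for every mask. Let $T_n$ minimize $\Mhat$ among the masks that keep $n$ features. For $r=1$, $\Mhat$ is the sum of individual relevances, so $T_n$ is the high-pass mask.

For a pure target, choose $n$ to minimize
\[
    \hat R_n=\rho_n\big(\min\{1,\Mhat(T_n)\}\big).
\]
Monotonicity of $\rho_n$ gives $R(T_n)\le\hat R_n$ for every $n$. If the best mask $T^*$ keeps $n^*$ features, then $\Mhat(T_{n^*})\le\Mhat(T^*)\le C\M(T^*)$, and Eq~\eqref{eq:sub} gives $\hat R_{n^*}\le CR_{\min}$. The chosen mask therefore has risk at most $CR_{\min}$.

Terms of lower degree need one more step. Put $C'=\max\{C,2\}$. Let $(\alpha,m,L)$ be the arguments of Eq~\eqref{eq:limit} for $T^*$, and let $z=\Rlim(\alpha,m,L)$. The total weight of degree $k$ in $f$ is at most $m+L$. If $L>m$, the empty mask $T_P$ has limiting risk at most $m+L\le2L\le2z$. If $L\le m$, the mask $T_{n^*}$ loses weight at most $C'L$ and keeps degree-$k$ weight at most $C'm$. Its map $F$ then obeys
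\[
    F(C'z)\le C'L+h\big(C'm,C'\alpha(\sigma^2+z)\big)=C'z ,
\]
so its limiting risk is at most $C'z$ by Eq~\eqref{eq:sign}. We have proved the following guarantee.

\begin{theorem}\label{thm:upper}
For all $1\le r\le k\le P$, all $N$ and all $\sigma^2>0$, there is a scheme of order $r$ that returns a single mask with
\[
    R(T)\le C_{k,r}\,R_{\min}
\]
for every pure target. For $r=1$ this is a high-pass mask and the factor is $k$. For general targets of the form~\eqref{eq:f}, in the high-dimensional limit, the best of the masks $T_0,\dots,T_P$ has risk at most $\max\{C_{k,r},2\}R_{\min}+o(1)$.
\end{theorem}

We now show that the factor $C_{k,r}$ cannot be lowered. It is not enough to exhibit one group whose relevance is hard to estimate. A scheme could avoid that group, delete a different number of features, or test many masks. We therefore construct a family of targets with identical relevance scores, in which the features that are cheap to delete are hidden among many expensive ones.

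The ingredients come from the dual of Eq~\eqref{eq:LP}. Linear programming duality gives nonnegative multipliers $u_j$ for the constraints $p(j)\ge1$ and $v_j$ for the constraints $p(j)\le C$. They satisfy $\sum_ju_j=C$, $\sum_jv_j=1$ and $\sum_j(u_j-v_j)j^\ell=0$ for $\ell=1,\dots,r$. Set $\mu^+_j=u_j/C$ and $\mu^-_j=v_j/C$ for $j\ge1$, and
\begin{equation}\label{eq:mu}
    \mu^+_0=0,\qquad \mu^-_0=1-1/C .
\end{equation}
Then $\mu^+$ and $\mu^-$ are probability distributions on $\{0,\dots,k\}$ that give the same mean to every polynomial of degree at most $r$.

Fix $\gamma>1$ and small parameters $\theta,w\in(0,\frac12)$, and put
\begin{equation}\label{eq:params}
    z=\frac{w(1-\theta)}{k},\qquad q_0=[\gamma(1-z)]^{-1/k}.
\end{equation}
We take $w$ small enough that $q_0<1$ and $(1-\theta)^k<1-z$. Divide the features into a \emph{core} $K$ of size $k$, $J=\lfloor q_0P/k\rfloor$ \emph{blocks} $A_1,\dots,A_J$ of size $k$, and a remainder that the target does not use. Each block has a type, $+$ or $-$. A block $A_b$ of type $\pm$ gives the weight
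\begin{equation}\label{eq:gadget}
    \frac wJ\,\mu^\pm_j\binom kj^{-2},\qquad j=|e\cap A_b|,
\end{equation}
to each $k$-element set $e\subseteq A_b\cup K$. The set $K$ itself collects the $j=0$ contributions of all blocks and an additional weight $1-w$. There are $\binom kj^2$ sets for each $j$, so the weights sum to one. Their square roots define a pure target.

The case $r=1$ shows the idea. In a $+$ block, each term contains one feature of the block and $k-1$ features of the core. In a $-$ block, a single term contains all $k$ features of the block. Every block feature has the same relevance, yet deleting a $-$ block costs $k$ times less than deleting a $+$ block.

For general $r$, a block $A_b$ contributes to $d(U)$ only if $U\subseteq A_b\cup K$. With $i=|U\cap A_b|$ and $i'=|U\cap K|$, its contribution is
\begin{equation}\label{eq:hidden}
    \frac wJ\sum_{j=0}^k\mu^\pm_j\,\frac{\binom ji\binom{k-j}{i'}}{\binom ki\binom k{i'}} .
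\end{equation}
This is the mean of a polynomial in $j$ of degree $|U|$. For $|U|\le r$ it does not depend on the type. A scheme of order $r$ thus returns the same masks for all $2^J$ assignments of types.

Assign the types independently, choosing $-$ with probability $\theta$. With probability tending to one, the fraction of $-$ blocks is within $J^{-1/4}$ of $\theta$. Consider the mask that deletes these blocks and all unused features. In the limit it has $\M=w\theta/C$ and $\alpha=\alpha_0\equiv(1-\theta)^k/(1-z)<1$. Using $h(u,v)\le v$ in Eq~\eqref{eq:F}, we find
\begin{equation}\label{eq:good}
    R_{\min}\le \bar R+o(1),\qquad \bar R=\frac{w\theta/C+\alpha_0\sigma^2}{1-\alpha_0}.
\end{equation}

Next consider any mask $T$ that is fixed in advance. If it meets the core, then $R(T)\ge1-w>z$. Otherwise, let $t_b=|T\cap A_b|/k$ and $\delta=J^{-1}\sum_bt_b$. Since $\mu^+_0=0$, a term drawn from a $+$ block in proportion to its weight meets that block in a nonempty, uniformly placed subset. It therefore meets $T$ with probability at least $t_b$, and
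\begin{equation}\label{eq:cost}
    \M(T)\ge\frac wJ\sum_{b\text{ of type }+}t_b .
\end{equation}
The right side has mean $w(1-\theta)\delta=kz\delta$. By Hoeffding's inequality, for any $\xi>0$,
\begin{equation}\label{eq:hoeff}
    \M(T)\ge kz\delta-w\xi
\end{equation}
except with probability at most $e^{-2J\xi^2}$. Let $\zeta=\xi^2q_0/k$. For large $P$, a union bound gives an assignment of types for which Eq~\eqref{eq:good} holds and Eq~\eqref{eq:hoeff} holds for every core-avoiding mask in a given list of size $e^{\zeta P}$.

Such a mask keeps at least $kJ(1-\delta)$ features, so $\gamma q^k\ge(1-\delta)^k/(1-z)-o(1)$. The key point is that no value of $\delta$ makes these deletions worthwhile:
\begin{equation}\label{eq:flat}
    R^*\Big(\frac{(1-\delta)^k}{1-z},\,1-kz\delta\Big)\ge z\qquad(0\le\delta\le1).
\end{equation}
Indeed, by Eqs~\eqref{eq:sign} and \eqref{eq:Fpure}, $R^*(\alpha,\eta)\ge z$ is equivalent to
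\[
    \eta(\eta-1+z)\le(1-z)\,\alpha\,(\sigma^2+z).
\]
At the arguments of Eq~\eqref{eq:flat}, the left side is $\eta z(1-k\delta)$ with $0<\eta\le1$, and the right side is at least $z(1-\delta)^k$. Bernoulli's inequality $1-k\delta\le(1-\delta)^k$ completes the check. The function $R^*$ is monotone in each argument and uniformly continuous on compact sets. Equation~\eqref{eq:limit} then shows that every listed mask has
\begin{equation}\label{eq:bad}
    R(T)\ge z-\omega(\xi)-o(1),
\end{equation}
where $\omega(\xi)\to0$ as $\xi\to0$.

It remains to compare Eqs~\eqref{eq:good} and \eqref{eq:bad}. Letting $\sigma^2\to0$ and then $w\to0$ gives
\[
    \frac z{\bar R}\to C\,(1-\theta)\,\frac{1-(1-\theta)^k}{k\theta},
\]
which tends to $C$ as $\theta\to0$. Given $c<C$, we can therefore fix $\theta$, then $w$, and then any sufficiently small $\sigma^2$ so that $z>c\bar R$. Finally we choose $\xi$ with $\omega(\xi)<(z-c\bar R)/2$. This proves the converse to Theorem~\ref{thm:upper}.

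\begin{theorem}\label{thm:lower}
Fix $1\le r\le k$, $\gamma>1$ and $0<c<C_{k,r}$. For every sufficiently small $\sigma^2>0$ there are constants $\zeta,\Delta>0$ such that the following holds for all large $P$ in the high-dimensional limit. For any scheme of order $r$ that returns at most $e^{\zeta P}$ masks, there is a pure target on which every returned mask has
\[
    R(T)\ge c\,R_{\min}+\Delta .
\]
\end{theorem}

The theorem applies to the whole high-pass path, with the level of coarse graining selected in hindsight. It also applies to every other use of individual relevance scores. For $k\ge2$, the optimal factor $k$ is the same for pure targets and, asymptotically, for all targets of degree at most $k$.

We turn to the low-pass scheme, working with pure targets in the high-dimensional limit. Without coarse graining, the risk is $R_0=R^*(\gamma,1)\in(0,1)$, and Eq~\eqref{eq:Fpure} gives
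\begin{equation}\label{eq:R0}
    \gamma(\sigma^2+R_0)=\frac{R_0}{1-R_0}.
\end{equation}
We say that a mask \emph{helps} if its limiting risk is below $R_0$, and that it \emph{hurts} if its limiting risk is above $R_0$. Evaluating Eq~\eqref{eq:sign} at $z=R_0$, we see that a mask with $q>0$ helps if and only if
\begin{equation}\label{eq:helps}
    \eta^2>(1-R_0)\,\eta+R_0\,q^k .
\end{equation}
It hurts if and only if the opposite strict inequality holds.

The individual relevances sum to $k$, and a low-pass mask keeps the smallest $qP$ of them. Each surviving term is counted $k$ times in the relevances of the kept features. Hence
\begin{equation}\label{eq:etaq}
    k\eta\le\sum_{j\notin T}\M(\{j\})\le kq ,
\end{equation}
that is, $\eta\le q$. This bound is attained in the limit. Take $\lfloor P/k\rfloor$ disjoint terms with distinct weights, all equal to $(1+o(1))k/P$. The low-pass scheme deletes these terms one at a time, so $\eta=q+o(1)$ along its entire path. The best low-pass risk over all pure targets is therefore $R_q=R^*(\gamma q^k,q)$. Setting $\eta=q$ in Eq~\eqref{eq:helps}, we find that $R_q<R_0$ exactly when
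\begin{equation}\label{eq:threshold}
    R_0\,(1-q^{k-1})>1-q .
\end{equation}
The ratio $(1-q^{k-1})/(1-q)$ has supremum $k-1$ on $(0,1)$. A helpful $q$ thus exists if and only if $(k-1)R_0>1$, which is impossible for $k\le2$.

Above this threshold, the roles of the two schemes can be reversed. Choose $\delta\in(0,(1-R_0)/2]$ so small that $q=1-\delta$ satisfies Eq~\eqref{eq:threshold}. Split the features into a group $H$ of size $\lceil\delta P\rceil$ and its complement. Spread the weight $(|H|+1)/P$ evenly over the $k$-element subsets of $H$, and spread the rest evenly over the $k$-element subsets of the complement. Features in $H$ have relevance above $k/P$, and all others have relevance below $k/P$. The low-pass scheme deletes $H$ first. This leaves $q=\eta=1-\delta$ in the limit, which helps.

On the same target, consider a high-pass mask with $0<q<1$. If $\eta\le1-R_0$, it hurts by Eq~\eqref{eq:helps}. Otherwise $\eta>2\delta$, so the mask keeps all of $H$ and a fraction $u<1$ of the complement. Then $q\ge u$ and $\eta=\delta+(1-\delta)u^k<1$, and
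\[
    q^k-\eta^2\ge u^k-\eta^2=\frac{(1-\eta)\{(1-\delta)\eta-\delta\}}{1-\delta}\ge0 .
\]
Since also $\eta>\eta^2$, this mask hurts as well.

We can also find the largest possible low-pass gain. Let $k\ge3$ and $z=R_q$. The fixed-point equation reads
\begin{equation}\label{eq:Rq}
    \gamma(\sigma^2+z)=\frac{q-1+z}{q^{k-1}(1-z)} .
\end{equation}
If $z<R_0$, then $(\sigma^2+z)/z>(\sigma^2+R_0)/R_0$. Equations~\eqref{eq:R0} and \eqref{eq:Rq} then give
\begin{equation}\label{eq:frontier}
    1-R_0>\frac{q^{k-1}z(1-z)}{q-1+z}\ge c_k\,z\,(1-z)^{k-1},
\end{equation}
where $c_k=(k-1)^{k-1}/(k-2)^{k-2}$. The last step minimizes over $q>1-z$, with equality at $q=(k-1)(1-z)/(k-2)$. Combining the first inequality with $1-R_0<1-z$ yields $1-q<z(1-q^{k-1})$, and hence $z>1/(k-1)$.

Conversely, take any $z\in(\frac1{k-1},1)$. The minimizing $q$ then lies in $(0,1)$, and we choose $\gamma$ by Eq~\eqref{eq:Rq}, so that $R_q=z$. As $\sigma^2\to0$, we have $1/\gamma\to c_kz(1-z)^{k-1}$, while Eq~\eqref{eq:R0} gives $1-R_0\le1/\gamma$. The bound~\eqref{eq:frontier} is therefore sharp. We collect these conclusions.

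\begin{theorem}\label{thm:low}
Consider pure targets in the high-dimensional limit, with $\gamma>0$ and $\sigma^2>0$.

(a) Some low-pass mask helps on some target if and only if $(k-1)R_0>1$. In particular, none helps for $k\le2$.

(b) If $(k-1)R_0>1$, there is a target on which a low-pass mask helps and every high-pass mask with $0<q<1$ hurts.

(c) For $k\ge3$, a low-pass mask that helps has limiting risk above $1/(k-1)$. The supremum of the ratio of $R_0$ to the limiting low-pass risk, over targets, $q$, $\gamma$ and $\sigma^2$, is
\[
    \Gamma_k=\max_{\frac1{k-1}\le z\le1}\Big\{\frac1z-c_k(1-z)^{k-1}\Big\}.
\]
\end{theorem}

Direct maximization gives $\Gamma_3=(5\sqrt5-9)/2\approx1.09$ and $\Gamma_4=5/4$. For example, take $k=4$, $\gamma=6$ and vanishing noise. On the target with disjoint terms, deleting the more relevant half of the features lowers the risk from $5/6$ to $2/3$. For large $k$, the substitution $z=t/k$ gives $\Gamma_k/k\to\max_{t\ge1}(1/t-e^{1-t})\approx0.204$, so the gain is unbounded.

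The low-pass effect depends on ranking the features only once. Suppose that after each deletion we recompute the relevances from the surviving terms of a pure target. With $n$ features left, the most relevant one carries at least a fraction $k/n$ of the remaining signal. Repeatedly deleting it leaves $\eta\le\binom nk/\binom Pk\le q^k$, for which Eq~\eqref{eq:helps} fails. This re-ranked low-pass scheme never helps, whatever the value of $k$.

Our results locate the boundary of the linear picture of coarse graining. For $k=1$, the high-pass scheme is exactly optimal and the low-pass scheme cannot help. The first property is lost at $k=2$ and the second at $k=3$. Both failures have the same origin. Deleting a small fraction $\delta$ of the features removes a fraction of about $k\delta$ of the model's parameters. When the features are equally relevant, the fraction of signal lost can be anywhere from $\delta$ to about $k\delta$, depending on whether the deleted features interact with one another or with those that remain. Individual relevance cannot distinguish these cases. A guarantee within a constant factor requires groups of size proportional to $\sqrt k$, and such groups suffice.

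Several earlier results underlie this analysis. Our masks, schemes and risk landscape extend those of Ref~\cite{nguyen}. Asymptotic risk formulas for inner-product kernels with $N\propto P^k$ are known~\cite{misiakiewicz,xiao}. We derived Eq~\eqref{eq:limit} because we need the optimally tuned risk uniformly over deterministic targets and masks. The reduction to a Gaussian prior follows the familiar equivariance and Bayes arguments for ridge regression~\cite{dicker,wu}. The constant $C_{k,r}$, its dual description and its $\sqrt k$ scale are due to Linial and Nisan~\cite{linial}, who studied the probability of a union of $k$ events given their low-order intersections. Bounding lost variance by total Sobol' indices is standard~\cite{sobol}, as is the observation that rankings can miss interactions~\cite{guyon}. The new results here concern the risk after retraining: the Linial--Nisan constant is its exact worst-case ratio for subset selection, and the low-pass scheme has the threshold, reversal and maximal gain of Theorem~\ref{thm:low}.

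Our assumptions leave several questions open. We take relevance scores to be exact, and for $r\ge2$ we make no claim that $\Mhat$ can be minimized efficiently. The lower bound uses $\gamma>1$ and weak noise, and the optimal factor at a prescribed noise level may be smaller. For targets of mixed degree with $C_{k,r}<2$, our bounds leave a gap between $C_{k,r}$ and $2$. Finally, the results concern feature deletion followed by a symmetric linear learner. A learner that adapts its kernel to individual interactions is not bound by them, and it would be interesting to know whether it faces a similar $\sqrt k$ threshold.

\begin{thebibliography}{99}
\bibitem{nguyen} A. Nguyen, D. J. Schwab, and V. Ngampruetikorn, Data coarse graining can improve model performance, arXiv:2509.14498 (2025).
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014).
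\bibitem{sobol} I. M. Sobol', S. Tarantola, D. Gatelli, S. S. Kucherenko, and W. Mauntz, Estimating the approximation error when fixing unessential factors in global sensitivity analysis, Reliab. Eng. Syst. Saf. \textbf{92}, 957 (2007).
\bibitem{bryson} J. Bryson, R. Vershynin, and H. Zhao, Marchenko--Pastur law with relaxed independence conditions, Random Matrices Theory Appl. \textbf{10}, 2150040 (2021), arXiv:1912.12724.
\bibitem{liu} R. Liu and A. B. Owen, Estimating mean dimensionality of analysis of variance decompositions, J. Am. Stat. Assoc. \textbf{101}, 712 (2006).
\bibitem{linial} N. Linial and N. Nisan, Approximate inclusion-exclusion, Combinatorica \textbf{10}, 349 (1990).
\bibitem{nisan} N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complex. \textbf{4}, 301 (1994).
\bibitem{misiakiewicz} T. Misiakiewicz, Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression, arXiv:2204.10425 (2022).
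\bibitem{xiao} L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington, Precise learning curves and higher-order scaling limits for dot product kernel regression, Adv. Neural Inf. Process. Syst. \textbf{35} (2022).
\bibitem{dicker} L. H. Dicker, Ridge regression and asymptotic minimax estimation over spheres of growing dimension, Bernoulli \textbf{22}, 1 (2016).
\bibitem{wu} D. Wu and J. Xu, On the optimal weighted $\ell_2$ regularization in overparameterized linear regression, Adv. Neural Inf. Process. Syst. \textbf{33} (2020).
\bibitem{guyon} I. Guyon and A. Elisseeff, An introduction to variable and feature selection, J. Mach. Learn. Res. \textbf{3}, 1157 (2003).
\end{thebibliography}
\end{document}
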